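# The Instability Margin Is the Exact Oscillation Margin of Saturating Feedback Loops under Weak Bounded Noise, with Application to Repressilator

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust instability radius $\mu_*$ is the smallest $H_\infty$ norm of a stable perturbation that makes an equilibrium locally stable. It is used as a margin for oscillations, although a stable equilibrium may coexist with limit cycles or chaos. This paper proves that $\mu_*$ is nevertheless the exact margin for sustained oscillation when arbitrarily weak bounded noise with full support is present. The setting is a negative feedback loop around a contracting, saturating, real analytic system whose linearizations at equilibria have no imaginary zeros, subject to a multiplicative linear time-invariant (LTI) perturbation. In a perturbation ball of radius less than $\mu_*$, the loop oscillates almost surely from every initial state, with a uniform lower bound on the amplitude. In any ball of radius greater than $\mu_*$, for each $\varepsilon>0$ and each sufficiently small noise level $\eta$, there is a rational perturbation under which the loop settles within $\eta^{1-\varepsilon}$ of its equilibrium, almost surely and from every initial state. This perturbation depends on $\eta$. Nothing is assumed about the non-equilibrium attractors of the loop. The results also hold for repressilators with an odd number of genes and Hill coefficients at least two, with the Hill functions extended as constants to negative arguments.

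## 1 Introduction

Robust instability analysis is meant to answer a nonlinear question: how much unmodeled dynamics can an oscillator tolerate before it stops? If trajectories are bounded and every equilibrium is hyperbolic and unstable, then almost all trajectories oscillate (Pogromsky et al., 1999). On this basis Hara et al. (2022) introduced the robust instability radius (RIR) $\mu_*$, which accounts for the shift of the equilibrium caused by the perturbation, and computed it for the repressilator. Exact radii have since been obtained through phase change rates (Hara et al., 2024), in discrete time (Kao et al., 2024), and for networks (Hara et al., 2026).

These radii are exact for the linearization. For the oscillation they give only a sufficient condition. A perturbation that stabilizes the equilibrium may leave a large oscillation in place, as happens with subcritical Hopf bifurcations and hidden attractors (Leonov and Kuznetsov, 2013). Methods that treat the oscillation directly, such as small gain theory for limit cycles (Jönsson and Megretski, 2005) and dominance theory (Padoan et al., 2019; Che and Forni, 2021), also give sufficient conditions. It has thus been unclear whether a global analysis could certify a larger margin than $\mu_*$.

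We show that it cannot, if the oscillation is required to survive arbitrarily weak bounded noise. This holds for the saturating negative feedback loops specified by (A1)–(A4) below. The main step is Theorem 2. Given a small disturbance level, any locally stabilizing perturbation of norm less than one can be changed by an arbitrarily small amount in $H_\infty$ so that disturbances of that level can bring *every* state to the equilibrium, but cannot drive the system away again. Theorem 1 gives the opposite behavior below $\mu_*$, and Theorem 3 combines the two. The perturbation in Theorem 2 depends on the disturbance level. We make no claim of global convergence without noise, or of permanent quenching under Gaussian noise.

The closest earlier result is Proposition 3 of Hara et al. (2022), which gives noise-free oscillation of the perturbed repressilator under hyperbolic instability. Theorem 1 removes hyperbolicity and adds a uniform amplitude. We know of no earlier converse. Our construction draws on several known ideas: the gap between peak gain and $H_\infty$ gain (Boyd and Doyle, 1987), random trigonometric polynomials (Salem and Zygmund, 1954), the Youla parametrization for a stable plant (Zames, 1981), and the link between bounded noise and reachability (Colonius and Kliemann, 2000). The use of arithmetically independent delays is related to the failure of norm-controlled inversion in the Wiener algebra (Nikolski, 1999).

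Section 2 defines the two margins and treats perturbations below $\mu_*$. Section 3 proves the converse. Section 4 applies the results to the repressilator, and Section 5 concludes. The lemmas are proved in the appendices.

The notation is as follows. $\mathbb{RH}_\infty$ is the set of proper stable real rational functions. ORHP and CRHP are the open and closed right half planes. For signals on $\mathbb R$, $\|\cdot\|$ is the supremum norm. $C_0$ is the space of continuous signals vanishing at $\pm\infty$, and $C_c$ consists of those with compact support. $\mathbb W$ is the commutative Banach algebra of real, possibly noncausal, convolution operators whose kernel is an integrable function plus a multiple of the unit impulse. Its norm $\|\cdot\|_1$ is the total variation of the kernel, and its elements are identified with their transfer functions. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

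## 2 Instability Margin and Persistence of Oscillation

### 2.1 Target system and definition of the margins

We consider the single-input-single-output loop
$$
\dot x=f(x)+bv,\qquad z=c(x),\qquad v=\big(1+\delta(s)\big)z+n, \tag{1}
$$
where $\delta\in\mathbb{RH}_\infty$ is the perturbation and $n$ is a bounded measurable disturbance. The *state* of (1) consists of $x$ and the state of a minimal realization of $\delta$.

**(A1) Contraction.** The derivatives $f'$ and $c'$ are bounded and globally Lipschitz, $c$ is bounded, and $Pf'(x)+f'(x)^TP\le -I$ for some $P>0$ and all $x$.

Under (A1), each bounded input $v$ on $\mathbb R$ produces a unique bounded solution $x_v$, which attracts all others exponentially (Pavlov et al., 2004). Let $F(v):=c(x_v)$ be the open-loop operator. It maps constants to constants.

**(A2) Negative feedback.** $F$ is nonincreasing on constants. Hence for each static gain $e=\delta(0)\in[-1,1]$ the loop has a unique equilibrium $x_e$, continuous in $e$. For $|e|<1$, the stable transfer function $h_e(s):=c'(x_e)(sI-f'(x_e))^{-1}b$ has no zeros on the imaginary axis.

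**(A3) Saturation.** For each $B>0$, the Lipschitz constant of $F$ on $\{v:\|v-A\|\le B\}$ tends to zero as the constant $A\to+\infty$.

**(A4) Analyticity.** The functions $f$ and $c$ are real analytic.

For example, these assumptions hold for the Lur'e system $z=-\tanh(H(s)v)$ whenever $H\in\mathbb{RH}_\infty$ is strictly proper, $H(0)>0$, and $H$ has no imaginary zeros.

We call $\delta\in\mathbb{RH}_\infty$ with $e:=\delta(0)\in[-1,1]$ *stabilizing* if $1-(1+\delta)h_e$ has no zeros in the CRHP. This means that the equilibrium is locally exponentially stable. The RIR is
$$
\mu_*:=\inf\{\|\delta\|_{H_\infty}:\ \delta\text{ is stabilizing}\}.
$$
It is the radius of Hara et al. (2022) for the family $g_e=h_e/(1-h_e)$, with $e$ ranging over $[-1,1]$. Constants near $-1$ are stabilizing, so $\mu_*<1$.

*Noise of level $\eta$* means $n=\eta n_0$, where $n_0$ is a fixed random process with $|n_0|\le1$ and the following full support property. For all $T,\epsilon>0$ and every measurable $\bar n:[0,T]\to[-1,1]$, there is $\pi_0>0$ such that, for every integer $j\ge0$,
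$$
\Pr\Big(\max_{0\le t\le T}\Big|\int_0^t\big(n_0(j+\tau)-\bar n(\tau)\big)d\tau\Big|<\epsilon\ \Big|\ n_0(\tau),\ \tau\le j\Big)\ge\pi_0 .
$$
An example is the random telegraph signal, which switches between $\pm1$ at Poisson times.

We measure a sustained oscillation by
$$
\operatorname{osc}(x):=\limsup_{t,t'\to\infty}|x(t)-x(t')| .
$$
A radius $\rho\ge0$ is *tolerable* if there are $a,\eta_0>0$ with the following property: whenever $\|\delta\|_{H_\infty}\le\rho$ and the noise level lies in $(0,\eta_0]$, some initial state gives $\operatorname{osc}(x)\ge a$ with positive probability. The *oscillation margin* $\mu_{\rm osc}$ is the supremum of the tolerable radii, or zero if there are none.

This requirement is deliberately weak. The oscillation need not be periodic, need not resemble the nominal one, and may coexist with a stable equilibrium.

### 2.2 Uniform oscillation below the RIR

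We need two lemmas, proved in Appendix A.

**Lemma 1.** *Assume (A1), and fix $\delta$ and $\eta>0$. Let $O$ be an open set into which every state can be steered by some disturbance with $|n|\le\eta$. Under noise of level $\eta$, the solution from any initial state almost surely visits $O$ at arbitrarily large times.*

**Lemma 2.** *Assume (A1) and (A2). Let $\delta$ be analytic in the ORHP and real on the positive axis, with $|\delta|\le\rho<\mu_*$. Then $1-(1+\delta)h_e$ has a zero in the ORHP for every $e\in[-\rho,\rho]$.*

**Theorem 1.** *Assume (A1) and (A2), and let $\rho<\mu_*$. There are $a,\eta_0>0$ such that the following hold for every $\delta\in\mathbb{RH}_\infty$ with $\|\delta\|_{H_\infty}\le\rho$.*

*(i) If $n=0$, then $\operatorname{osc}(x)\ge a$ for almost every initial state.*

*(ii) Under noise of any level in $(0,\eta_0]$, $\operatorname{osc}(x)\ge a$ almost surely for every initial state.*

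*Proof.* Consider pairs of solutions of two kinds, with $\alpha\ne0$. In the first kind, $n=0$ and the initial states differ by $\alpha(b,0)$. In the second, the initial states agree and the disturbances are $0$ and $\alpha\exp(-t)$. We claim that there is $a_1>0$, independent of $\delta$ and $\alpha$, such that the two solutions cannot both satisfy $|x(t)-x_e|\le a_1$ for all $t\ge0$.

Otherwise there are such pairs for perturbations $\delta_j$ and radii $a_j\to0$. Passing to a subsequence, we may assume that they are of the same kind, that $e_j:=\delta_j(0)\to e$, and, by Montel's theorem, that $\delta_j\to\delta_\infty$ locally uniformly in the ORHP. By Lemma 2, $U:=1-(1+\delta_\infty)h_e$ has a zero $s_\infty$ in the ORHP. Choose $\lambda\in(0,\Re s_\infty)$ so that $U$ has no zero on the line $\Re s=\lambda$. For large $j$, the functions $U_j:=1-(1+\delta_j)h_{e_j}$ are uniformly bounded away from zero on this line. By Hurwitz's theorem they have zeros $s_j\to s_\infty$.

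Let $\tilde x,\tilde z$ be the differences of the two solutions divided by $\alpha$. They are bounded, so they have finite norm $\|y\|_\lambda:=\|\exp(-\lambda t)y\|_{L_2(0,\infty)}$. Along both solutions, $f'$ and $c'$ are within $O(a_j)$ of their equilibrium values. Hence the Laplace transforms satisfy
$$
U_j(s)\tilde z(s)=h_{e_j}(s)\iota(s)+r_j(s),\qquad \|r_j\|_\lambda\le Ca_j\|\tilde x\|_\lambda\le C'a_j(\|\tilde z\|_\lambda+1),
$$
where $\iota(s)=1$ or $1/(s+1)$ according to the kind. Taking norms on $\Re s=\lambda$ shows that $\|\tilde z\|_\lambda$ is bounded in $j$, so $\|r_j\|_\lambda\to0$. Evaluating at $s_j$ and letting $j\to\infty$ gives $h_e(s_\infty)=0$. This contradicts $U(s_\infty)=0$ and proves the claim.

For $n=0$, the initial states whose solutions stay in the $a_1$-ball form a closed set. It meets each line parallel to $(b,0)$ at most once, so it is null, as are its preimages under the flow at integer times. With noise, the claim allows us to apply Lemma 1 to $O=\{|x-x_e|>a_1\}$. In the sense of (i) and (ii), therefore,
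$$
\limsup_{t\to\infty}|x(t)-x_e|\ge a_1. \tag{2}
$$

Suppose now that $\operatorname{osc}(x)<a$. Then $x(t)$ eventually stays within $a$ of some point $\bar x$. Averaging (1) over long intervals gives
$$
|f(\bar x)+b(1+e)c(\bar x)|\le C(a+\eta_0),
$$
with $C$ independent of $\delta$. By (A1), such points $\bar x$ lie in a bounded set. Compactness and uniqueness of the equilibrium then give $|\bar x-x_e|\le a_1/2$, uniformly in $|e|\le\rho$, provided $a<a_1/2$ and $\eta_0$ are small enough. This contradicts (2). ∎

## 3 Global Quenching beyond the Instability Margin

### 3.1 Setting and approach

Throughout this section we assume (A1)–(A4). Fix a stabilizing $\delta_0$ with $e:=\delta_0(0)\in(-1,1)$, and an integer $\ell\ge3$. All perturbations below have static gain $e$, so we shift the common equilibrium to the origin. Then $F(0)=0$. Put
$$
h:=h_e,\qquad G_0:=1+\delta_0,\qquad Y_0:=\frac{G_0}{1-G_0h},\qquad \bar F:=\sup_v\|F(v)\|.
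$$

By (A1), there are $C,\lambda_0>0$ such that, for all bounded signals $v,v',p,d$,
$$
|F(v)(t)-F(v')(t)|\le C\int_{-\infty}^t \exp(-\lambda_0(t-\tau))\,|v(\tau)-v'(\tau)|\,d\tau, \tag{3}
$$
$$
\|F(p+d)-F(p)-A_pd\|\le C\|d\|^2. \tag{4}
$$
Here $A_p$ is the input-output operator of the linearization along $x_p$. Its kernel is bounded by $C\exp(-\lambda_0(t-\tau))$, and $A_0=h$.

We call $v=G_0F(v)+u$ the *base loop* with input $u$. Its state $\xi$ is the state of the open chain $v\mapsto G_0F(v)$. Since $c$ is bounded, there is a compact set $X_0$ that all solutions with $|u|\le1$ enter and never leave after a time that is uniform on bounded sets of initial states.

The idea of the construction is as follows. A delay line with $N$ scattered taps of weight $1/N$, with its mean removed, has $H_\infty$ norm of order about $N^{-1/2}$. Yet it reproduces at full size any waveform that is present at all its taps at once. Such a line could amplify a weak disturbance into a pulse that stops the oscillation. Plain amplification would, however, also let the disturbance restart it.

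We therefore place the amplifier, of gain $\Lambda$, in the Youla parameter. At the equilibrium it then acts only once. Along an oscillation $p$, where $A_p\ne h$, it can act $\ell$ times in succession. A second delay line effectively opens the loop during this process, so that no information on the stability of $p$ is needed.

### 3.2 Lemmas for exact analysis

The proofs are in Appendices B–D. The first lemma provides a pulse that stops every motion of the base loop.

**Lemma 3.** *There are $u_*\in C_c$, supported in $[0,\infty)$, and $\kappa\in(0,1]$ with the following property. If $u\in C_c$ and $\|u-u_*\|\le\kappa$, then the base loop converges exponentially to the origin, uniformly in $\xi(0)\in X_0$.*

Let $k\in\mathbb W$ be convolution with $\exp(-t^2)$. Define the following operators on $C_0$:
$$
R_p:=A_p-h,\qquad \Omega_p:=(I-G_0A_p)(kR_p)^{\ell-1}kA_p .
$$
The operator $\Omega_p$ describes, to first order, the pulse obtained from a seed waveform $\sigma$ after $\ell$ amplifications.

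**Lemma 4.** *Let $p$ be the signal $v$ along a nonconstant solution of the base loop with $u=0$ that is bounded on $\mathbb R$. For every large integer $j$ there is $\sigma\in C_0$ with $\|\Omega_{p(\cdot+j)}\sigma-u_*\|<\kappa/4$.*

The next lemma replaces the unknown attractors by finitely many approximate periodic solutions. It is essential that $C_\sigma$ does not depend on $\eta$.

**Lemma 5.** *There is a constant $C_\sigma$ such that, for each $\eta>0$, there is a finite set $\mathcal P$ of periodic signals with integer periods that has the following properties.*

*(a) Each $p\in\mathcal P$ satisfies $\|p-G_0F(p)\|\le\eta/16$. If $p\neq0$, there is $\sigma\in C_0$ with $\|\sigma\|\le C_\sigma$ and $\|\Omega_p\sigma-u_*\|\le\kappa/4$.*

*(b) For each bounded set $X$ there is $T$ such that every bounded $v$ on $(-\infty,0)$ with $\xi(0)\in X$ has an extension to $\mathbb R$ that equals a translate of a member of $\mathcal P$ for $t\ge T$ and satisfies*
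$$
|v|\le\|G_0\|_1\bar F,\qquad |v-G_0F(v)|\le\eta/8\qquad(t\ge0).
$$

We now design the perturbation in two formal variables $\zeta=(\zeta_1,\zeta_2)$. For $i=(i_1,i_2)\in\mathbb Z_{\ge0}^2$, write $\zeta^i=\zeta_1^{i_1}\zeta_2^{i_2}$ and $|i|=i_1+i_2$.

**Lemma 6.** *There are an integer $K$ and a constant $C_1$ such that the following holds for each $\eta\in(0,1)$, with $\Lambda:=\eta^{-1/\ell}$. There is a polynomial*
$$
Y(\zeta)=Y_0+\sum_{0<|i|\le m}Y_i\zeta^i,\qquad \sum_{|i|\le m}\|Y_i\|_1(4K)^{|i|}\le C_1\Lambda,
$$
*whose coefficients $Y_i$, $i\ne0$, have smooth compactly supported kernels. Let $\sum_iG_i\zeta^i$ be the formal expansion of $Y/(1+hY)$, whose constant term is $G_0$, and let $\mathcal I:=\{0,\dots,m\}\times\{0,\dots,\ell\}$. For each nonzero $p\in\mathcal P$ there are $d_i\in C_0$, vanishing for $i=0$ and for $i\notin\mathcal I$, such that*
$$
z_i:=F(p+d_i)-F(p),\qquad w_i:=\sum_{i'}G_{i'}z_{i+i'}
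$$
*satisfy*
$$
\|d_i-w_i\|<\eta/8\quad(i\ne0),\qquad \|Kw_0-u_*\|<\kappa . \tag{5}
$$

In Lemma 6 the variables act as shifts of the index $i$. The next lemma shows that delay lines of vanishing $H_\infty$ norm can imitate these shifts. Here $q$ is the unit delay on sequences, $(qU)(j)=U(j-1)$.

**Lemma 7.** *Given $K,m,\ell$, put $M:=2(m+\ell)+4$. For all large $N$ there are real polynomials $Z_1(q),Z_2(q)$ and disjoint finite sets $T_i$ of negative integers, $i\in\mathcal I\setminus\{0\}$, with the following properties as $N\to\infty$.*

*(a) Each $Z_\alpha$ is divisible by $q^2(1-q)$, $\|Z_\alpha\|_1\le4K$, and $\max_{|q|=1}|Z_\alpha(q)/(1-q)|\to0$.*

*(b) $\|Z^i\|_1\to0$ for each $i$ with $|i|>M$, where $Z^i:=Z_1^{i_1}Z_2^{i_2}$.*

*(c) Let $U_i$ be the indicator of $T_i$, let $U_0$ be $K$ times the indicator of $\{0\}$, and let $U_i:=0$ if $i$ has a negative entry. Then $\sup_j|(Z^{i'}U_i-U_{i-i'})(j)|\to0$ for each $i\in\mathcal I$ and each $i'$.*

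We substitute these polynomials for $\zeta$, with $q$ now the delay $\exp(-sD)$:
$$
\mathbf Y_N:=Y(Z_1,Z_2),\qquad \mathbf G_N:=\sum_{|i|\le M}G_iZ^i .
$$
Each $G_i$ with $i\ne0$ is a finite sum of products of an element of $\mathbb{RH}_\infty$ and a smooth compactly supported kernel. Take $D$ so large that the kernels of all the $Y_i$ and $G_i$ involved vanish on $(-\infty,-D]$. Lemma 7 then gives three properties.

- **(P1)** The kernel of $\mathbf G_N-G_0$ is integrable and supported in $[D,\infty)$. Moreover $\|\mathbf G_N\|_1\le C_2:=\sum_{|i|\le M}\|G_i\|_1(4K)^{|i|}$, which is independent of $N$ and $D$.
- **(P2)** $\mathbf G_N-G_0=\Gamma_N(1-q)$, where $\Gamma_N$ is causal and $\sup_{\Re s=0}(1+|s|)|\Gamma_N(s)|\to0$.
- **(P3)** $\mathbf Y_N$ is causal, $\|\mathbf Y_N\|_1\le C_1\Lambda$, and $\|\mathbf G_N(1+h\mathbf Y_N)-\mathbf Y_N\|_1\to0$.

The last limit holds because all terms of degree at most $M$ cancel. What remains is a fixed finite combination of monomials $Z^i$ with $|i|>M$.

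**Lemma 8.** *For a suitable $D$ and all large $N$, the following holds. Every bounded $v$ on $(-\infty,0)$ that vanishes near $-\infty$ has a bounded extension to $\mathbb R$ such that $v(t)\to0$ as $t\to\infty$ and $|v-\mathbf G_NF(v)|\le\eta/2$ for $t\ge0$.*

### 3.3 Exact oscillation margin

**Theorem 2.** *Assume (A1)–(A4). Let $\delta_0$ be stabilizing with $e=\delta_0(0)\in(-1,1)$, and let $0<\varepsilon<1/2$. For every sufficiently small $\eta>0$ there is a stabilizing $\delta\in\mathbb{RH}_\infty$, with $\delta(0)=e$ and $\|\delta-\delta_0\|_{H_\infty}<\varepsilon$, such that (1) has the following properties.*

*(a) From every initial state, some disturbance with $|n|\le\eta$ makes the state converge to the equilibrium.*

*(b) The equilibrium has an open neighborhood $O$ such that, for every $\eta'\in[\eta,\eta^{2\varepsilon}]$, all solutions starting in $O$ with $|n|\le\eta'$ satisfy $|x(t)-x_e|\le\eta^{-\varepsilon}\eta'$ for $t\ge0$.*

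*Consequently, under noise of any level $\eta'\in[\eta,\eta^{2\varepsilon}]$ and for every initial state,*
$$
\limsup_{t\to\infty}|x(t)-x_e|\le\eta^{-\varepsilon}\eta'\quad\text{almost surely.}
$$

*Proof.* Take $\ell>1/\varepsilon$, take $D$ from Lemma 8, and let $N$ be large. By (P2), $\mathbf G_N(0)=G_0(0)$ and $\|\mathbf G_N-G_0\|_{H_\infty}\to0$. Stable rational kernels are dense in $L_1(0,\infty)$. We can thus approximate $\mathbf G_N$ in $\|\cdot\|_1$ by $G=1+\delta\in\mathbb{RH}_\infty$, adding a small constant to keep $\delta(0)=e$. For large $N$ and a close enough approximation, $\delta$ is stabilizing, $\|\delta-\delta_0\|_{H_\infty}<\varepsilon$, and
$$
\|G-\mathbf G_N\|_1\bar F\le\eta/4,\qquad \|E\|_1\le1,\qquad\|hE\|_1\le1/2,
$$
where $E:=G(1+h\mathbf Y_N)-\mathbf Y_N$.

For a solution of (1), extend $v$ and $n$ by zero to $t<0$. Then
$$
v=GF(v)+n+r, \tag{6}
$$
where $r$, which vanishes for $t<0$, is the effect of the initial state. By contraction and the stability of $\delta$, $|r(t)|$ is bounded by the norm of the initial state times a decaying exponential. This bound does not depend on $n$.

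(a) Apply $n=0$ until the bound on $r$ is below $\eta/4$. From then on, continue $v$ as in Lemma 8 and define $n$ by (6). Then $|n|\le\eta/2+\eta/4+\eta/4$. Since $v\to0$, the whole state tends to zero.

(b) Choose $O$ so that $|x(0)|\le\eta$ and $|r|\le\eta$. Since $(1+h\mathbf Y_N)(1-hG)=1-hE$, equation (6) gives
$$
(1-hE)v=(\mathbf Y_N+E)\big(F(v)-hv\big)+(1+h\mathbf Y_N)(n+r).
$$
All operators here are causal. By (4) and (P3), $V(t):=\sup_{\tau\le t}|v(\tau)|$ satisfies
$$
V\le C_3\Lambda(V^2+\eta'),
$$
where $C_3>2$ is independent of $\eta$.

We have $\Lambda^2\eta'\le\eta^{2\varepsilon-2/\ell}\le1/(9C_3^2)$ for small $\eta$. Hence $V$ takes no value in $(2C_3\Lambda\eta',\,3C_3\Lambda\eta']$. Also $V(0)\le2\eta'$, and the jumps of $V$ are at most $2\eta'$ because $v-n$ is continuous for $t\ge0$. So $V$ cannot cross this gap, and $V\le2C_3\Lambda\eta'$ for all $t$. By contraction, $|x|\le C_4\eta^{-1/\ell}\eta'$ with $C_4$ independent of $\eta$. This proves (b) for small $\eta$.

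The last assertion follows from (a), (b) and Lemma 1. ∎

**Theorem 3.** *Under (A1)–(A4), $\mu_{\rm osc}=\mu_*$.*

*Proof.* Every $\rho<\mu_*$ is tolerable by Theorem 1. If $\rho>\mu_*$, choose a stabilizing $\delta_0$ and $\varepsilon\in(0,1/2)$ with $\|\delta_0\|_{H_\infty}+\varepsilon<\min(\rho,1)$. For every small noise level $\eta$, Theorem 2 gives a perturbation in the $\rho$-ball for which $\operatorname{osc}(x)\le2\eta^{1-\varepsilon}$ almost surely from every initial state. Thus $\rho$ is not tolerable. ∎

We note three consequences.

(i) The margin is the same whether oscillation is required with positive probability from one initial state or almost surely from all of them.

(ii) Theorem 2(a) limits deterministic methods as well. Fix $\rho>\mu_*$ and any disturbance bound $\eta>0$. For some perturbation in the $\rho$-ball, every nonempty closed set that is forward invariant for all $|n|\le\eta$ contains the equilibrium. No argument based on such trapping regions can certify oscillation over the whole ball.

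(iii) If the nominal equilibrium is exponentially stable, then $\mu_{\rm osc}=0$, however strongly a coexisting limit cycle or chaotic set attracts.

## 4 Application to Repressilator

### 4.1 Model

Consider a ring of an odd number $r\ge3$ of repressors (Elowitz and Leibler, 2000), perturbed in the production rate of the first protein:
$$
\dot x_1=-\alpha_1x_1+v,\qquad \dot x_i=-\alpha_ix_i+\beta_i\psi_i(x_{i-1})\ \ (2\le i\le r),\qquad z=\beta_1\psi_1(x_r), \tag{7}
$$
$$
\psi_i(x)=\frac{K_i^{\nu_i}}{K_i^{\nu_i}+\max(x,0)^{\nu_i}},\qquad \alpha_i,\beta_i,K_i>0,\quad \nu_i\ge2,
$$
with $v=(1+\delta(s))z+n$. For $r=3$ this is the model of Hara et al. (2022). An $H_\infty$ ball contains perturbations that do not preserve positivity of $x_1$, so we have extended $\psi_i$ as a constant to $x<0$. We do not claim that the perturbation of Theorem 2 preserves positivity.

### 4.2 Robustness properties

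**Proposition 1.** *Theorems 1–3 hold for (7).*

*Proof.* The Jacobian $f'$ is lower bidiagonal, with constant negative diagonal and bounded subdiagonal, so a diagonal $P$ gives contraction. Each $\psi_i'$ is Lipschitz because $\nu_i\ge2$. This gives (A1).

On constants, $F$ is a composition of an odd number of nonincreasing maps. For $e>-1$ the equilibrium is positive, and $h_e=\gamma(x_e)/\prod_i(s+\alpha_i)$, where
$$
\gamma(x):=\prod_{i=1}^r\beta_i\psi_i'(x_{i-1}),\qquad x_0:=x_r .
$$
Since $\gamma(x_e)<0$, (A2) holds. Property (A3) follows from $\psi_2'(x)\to0$ as $x\to\infty$.

Assumption (A4) fails where a coordinate vanishes. It is used only to obtain property (N) in the proof of Lemma 4, which we verify directly. Along a solution of the base loop that is bounded on $\mathbb R$, we have $x_i>0$ for $i\ge2$. If $x_1\le0$ for all time, then $x_2,\dots,x_r,z$ and hence the whole solution are constant. A nonconstant solution therefore has a maximal open interval $J$ on which $x_1>0$, and it is analytic on $J$.

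Near the diagonal of $J\times J$, the kernel of $A_p$ has leading term $\gamma(x(t))(t-\tau)^{r-1}/(r-1)!$, so it is not identically zero there. Suppose the kernel of $R_p$ vanished on $J\times J$. Then $\gamma(x(t))=\gamma(x_e)\ne0$ on $J$. But $\gamma(x(t))\to0$ at any finite endpoint of $J$, since $\psi_2'(0)=0$. Hence $J=\mathbb R$ and $R_p=0$, which is excluded at the start of the proof of Lemma 4. ∎

For their experimentally based three-gene parameters, which have $\nu_i=3$, Hara et al. (2022) computed $\mu_*\approx0.3218$. They restrict $e$ to $(-0.94,1)$, which does not affect this value because $\|\delta\|_{H_\infty}\ge|e|$. By Proposition 1, the same number is the exact oscillation margin of the nonlinear model (7) under weak bounded noise.

## 5 Conclusion

For the loops satisfying (A1)–(A4), and for the repressilator model (7), the margin of sustained oscillation under weak bounded noise equals the robust instability radius. Every exact computation of this radius for such a loop therefore also solves a global nonlinear problem.

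The quenching perturbation is a worst case in the $H_\infty$ ball. Its order, its memory and the waiting time before the oscillation stops may all be extremely large, and a bound on the order or the peak gain of the uncertainty could give a larger margin. It remains open whether one perturbation can serve for all small noise levels, and whether an analogous statement holds for the stationary distribution under vanishing Gaussian noise.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $c$ is bounded and $\delta$ is stable, all solutions with $|n|\le\eta$ remain in a fixed compact set after a time that depends only on the initial state. The substitution $x-b\int n$ shows that, on finite intervals, solutions depend continuously on the initial state and on the primitive of $n$.

Each point of the compact set thus has a neighborhood that is brought into $O$ by every disturbance whose primitive is close to a certain fixed one. Take a finite subcover and use the full support property. This gives an integer $T$ and $\pi_0>0$ such that, at every large integer time, the conditional probability of visiting $O$ within the next $T$ time units is at least $\pi_0$. The conditional Borel–Cantelli lemma completes the proof. ∎

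**Proof of Lemma 2.** Suppose $U:=1-(1+\delta)h_e$ has no zero in the ORHP. We construct a stabilizing perturbation of norm less than $\mu_*$.

Write $h_e=Bh_1$, where $B$ is stable and all-pass and $h_1$ has no finite zeros in the CRHP. The function $U_\epsilon(s):=U(s+\epsilon)$ is bounded away from zero on the CRHP. Since $h_e(s+\epsilon)/h_1(s)\to B(s)$ uniformly there as $\epsilon\downarrow0$,
$$
(1-U_\epsilon)/h_1=B\big(1+\delta(\cdot+\epsilon)\big)+r_\epsilon,\qquad\|r_\epsilon\|_{H_\infty}\to0 .
$$
At the zeros of $B$ we have $U=1$. Hence there is $m_\epsilon\in\mathbb{RH}_\infty$, with norm tending to zero, that interpolates $r_\epsilon/U_\epsilon$ at these zeros with multiplicities. Put
$$
\delta_1:=\delta(\cdot+\epsilon)+(r_\epsilon-U_\epsilon m_\epsilon)/B .
$$
For small $\epsilon$, we have $\|\delta_1\|_{H_\infty}<\mu_*$, and $1-(1+\delta_1)h_e=U_\epsilon(1+h_1m_\epsilon)$ is bounded away from zero on the CRHP.

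The Fejér means of $\delta_1$ in the variable $(s-1)/(s+1)$ belong to $\mathbb{RH}_\infty$, have no larger norm, and converge uniformly on bounded subsets of the CRHP. As $h_e(\infty)=0$, we may therefore assume $\delta_1\in\mathbb{RH}_\infty$.

It remains to correct the static gain. Following the idea of Lemma 3 of Hara et al. (2022), we use a slow filter:
$$
\delta_2:=\delta_1+\frac{\lambda}{s+\lambda}\big(e-\delta_1(0)\big),\qquad\lambda\downarrow0 .
$$
On the part of the CRHP where $|s|\ge\sqrt\lambda$, $\delta_2-\delta_1\to0$ uniformly. On the remaining part, $\delta_2$ is within $o(1)$ of the disk with diameter $[\delta_1(0),e]$. There, $1-(1+\delta_2)h_e$ is within $o(1)$ of the disk whose diameter has endpoints
$$
1-(1+\delta_1(0))h_e(0)\qquad\text{and}\qquad1-(1+e)h_e(0).
$$
The first endpoint is positive because $1-(1+\delta_1)h_e$ has no zero on $[0,\infty)$ and tends to one. The second is positive because $h_e(0)\le0$. For small $\lambda$, therefore, $\delta_2$ is stabilizing with $\delta_2(0)=e$ and norm less than $\mu_*$. This is a contradiction. ∎

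## Appendix B. Proofs of Lemmas 3, 4 and 5

We use the following standard fact (Hale, 1988). An autonomous differential equation with a compact absorbing set has a compact global attractor. It is the union of the orbits bounded on $\mathbb R$, and it attracts bounded sets uniformly.

**Proof of Lemma 3.** By exponential stability, there are an open neighborhood $V$ of the origin and $\kappa_0>0$ such that solutions starting in $V$ with $|u|\le\kappa_0$ stay in a compact subset of the basin of attraction.

For a constant input $u=A$, every solution bounded on $\mathbb R$ satisfies $v=G_0F(v)+A$ and $\|v-A\|\le\|G_0\|_1\bar F$. By (A3), there is only one such solution when $A$ is large. The global attractor is then a single point $\xi_A$. Starting from $\xi_A$, the input $u$ that makes $v=0$ drives $\xi$ to the origin, by contraction.

Apply the first of these inputs and then the second, each for long enough. We obtain an input on some interval $[0,T]$ that takes all of $X_0$ into $V$. Every input close to it in $L_1(0,T)$ does the same. Choose such an input $u_*\in C_c$ supported in $[0,T]$, and take $\kappa\le\min(\kappa_0,1)$ small. Once the support of $u$ has ended, the state lies in a fixed compact subset of the basin, where convergence is uniformly exponential. ∎

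**Proof of Lemma 4.** Differentiating the base loop in time gives $\dot p=G_0A_p\dot p$, where $\dot p$ is bounded and nonzero. Hence $A_p\ne0$. Also $R_p\ne0$, because $1-G_0h$ is invertible in $\mathbb W$.

Each $E\in\{A_p,R_p\}$ has a kernel $K_E(t,\tau)=C(t)\Psi(t,\tau)B$ for $\tau\le t$, where $\Psi$ is the transition matrix of an exponentially stable finite-dimensional system. The same formula defines $K_E$ for $\tau>t$. By (A4), the following holds with $J=\mathbb R$.

**(N)** *There is an open interval $J$ such that $K_E$ is real analytic and not identically zero on $J\times J$.*

We first show that the real analytic integrable functions $\mu$ satisfying
$$
(E^*\mu)(\tau)=\int_\tau^\infty\mu(t)K_E(t,\tau)\,dt=0\quad\text{for all }\tau
$$
form a finite-dimensional space. Let $j$ be the least order for which $\partial_\tau^jK_E(t,\tau)|_{\tau=t}$ is not identically zero on $J$. Choose an interval $[t_0,t_1]\subset J$ on which this function has no zero. Suppose that the vector $\int_{t_1}^\infty\mu(t)C(t)\Psi(t,t_1)\,dt$ vanishes. Then $\int_\tau^{t_1}\mu(t)K_E(t,\tau)\,dt=0$ on $[t_0,t_1]$. Differentiating $j+1$ times yields a homogeneous Volterra equation of the second kind. Thus $\mu=0$ on $[t_0,t_1]$, and everywhere by analyticity. So $\mu$ is determined by that vector, as required.

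The dual of $C_0$ is the space of finite measures. The operator $k^*=k$ maps it injectively into the real analytic integrable functions. Hence $A_p^*k$ and $R_p^*k$ have finite-dimensional null spaces.

The same is true of $(I-G_0A_p)^*$. To see this, write the kernel of $G_0A_p$ as $C(t)\Psi(t,\tau)B$, with system matrix $\mathcal A(t)$. A null measure has density $\mu=yB$, where $y(\tau)=\int_\tau^\infty\mu(t)C(t)\Psi(t,\tau)\,dt$. This row vector solves the linear equation $-\dot y=y(\mathcal A+BC)$.

It follows that $\Omega_p^*$ has a finite-dimensional null space. By the Hahn–Banach theorem,
$$
\operatorname{dist}\big(u_*(\cdot-j),\,\Omega_pC_0\big)=\max\{\langle\mu,u_*(\cdot-j)\rangle:\ \Omega_p^*\mu=0,\ |\mu|(\mathbb R)\le1\}.
$$
For each finite measure the pairing tends to zero as $j\to\infty$. By finite dimensionality, so does the maximum. A time shift by $j$ gives the lemma. ∎

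**Proof of Lemma 5.** Let $\Phi$ be the time-one map of the base loop with $u=0$. Let $\mathcal X$ be the global attractor with the basin of the origin removed. This set is compact and invariant, and by (A2) it contains no equilibrium. For $\xi\in\mathcal X$, let $p_\xi$ be the signal $v$ along the orbit that passes through $\xi$ at time zero. It depends continuously on $\xi$ in the locally uniform topology.

If uniformly bounded signals $p_j$ converge locally uniformly to $p$, then $\Omega_{p_j}\sigma\to\Omega_p\sigma$ in $C_0$ for each $\sigma\in C_0$. Indeed, the kernels of $A_{p_j}$ converge locally uniformly and have a common exponential bound. By Lemma 4 and compactness, there is therefore a finite set $\Sigma\subset C_0$ such that every point of $\mathcal X$ has a forward iterate $\bar\xi$ with
$$
\|\Omega_{p_{\bar\xi}}\sigma-u_*\|<\kappa/4\quad\text{for some }\sigma\in\Sigma. \tag{8}
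$$
Let $C_\sigma$ bound the norms in $\Sigma$. It does not depend on $\eta$.

By contraction, there is $\epsilon>0$ such that two states of the open chain within $\epsilon$ of each other, driven by the same $v$, produce outputs within $\eta/16$ of each other at all later times.

Take an initial state in $X_0$. If its orbit converges to the origin, assign $p=0$ to it. Otherwise its limit set under $\Phi$ lies in $\mathcal X$ and contains a recurrent point, by Birkhoff's theorem. Passing to an iterate, we obtain a recurrent point $\bar\xi$ of the limit set that satisfies (8).

Choose integers $P\to\infty$ with $\Phi^P\bar\xi\to\bar\xi$. Let $p$ be the $P$-periodic extension of the restriction of $p_{\bar\xi}$ to $[0,P)$. Then $p\to p_{\bar\xi}$ locally uniformly on $\mathbb R$. By (3), $p-G_0F(p)\to0$ uniformly on $[0,P)$, and hence on $\mathbb R$. The state $\xi_p(0)$ of the open chain driven by $p$ tends to $\bar\xi$. Fix $P$ so large that (a) holds and $|\xi_p(0)-\bar\xi|<\epsilon/2$.

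In both cases, the orbit is at distance less than $\epsilon$ from $\xi_p(0)$ at some integer time $j$, and so are the orbits of all nearby initial states. Follow the base loop until time $j$, and set $v=p(\cdot-j)$ afterwards. This signal satisfies the two inequalities in (b). A finite subcover of $X_0$ defines $\mathcal P$. Since bounded sets enter $X_0$ in uniform time, (b) follows. ∎

## Appendix C. Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** The function $S:=1+hY_0=1/(1-G_0h)$ has no poles or zeros in the CRHP. Let $\log S$ be the branch that vanishes at infinity. By (A2), $L:=(\log S)/h$ is analytic near the imaginary axis and at infinity. Thus $L-L(\infty)$ and its derivative are square integrable on the axis, and $L\in\mathbb W$. Define
$$
\hat Y(\zeta):=\frac{S^{1-\zeta_1}-1}{h}+\Lambda k\zeta_2=\sum_{j\ge1}\frac{(1-\zeta_1)^jL^jh^{j-1}}{j!}+\Lambda k\zeta_2 .
$$
This is an entire $\mathbb W$-valued function with $\hat Y(0)=Y_0$. Since $1+h\hat Y=S^{1-\zeta_1}+\Lambda hk\zeta_2$, we have the formal expansion
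$$
\hat G:=\frac{\hat Y}{1+h\hat Y}=\hat Y\sum_{j\ge0}(-\Lambda hk\zeta_2)^jS^{(\zeta_1-1)(j+1)}=\sum_i\hat G_i\zeta^i .
$$
The coefficient of each power of $\zeta_2$ is entire in $\zeta_1$. In particular,
$$
\sum_{i:\ i_2\le\ell}(1+i_1)\|\hat G_i\|_1<\infty,\qquad \hat G(1,\zeta_2)=\frac{\Lambda k\zeta_2}{1+\Lambda hk\zeta_2}. \tag{9}
$$

Fix a nonzero $p\in\mathcal P$ with its seed $\sigma$, and put $\Delta(d):=F(p+d)-F(p)$. For $\lambda\in[0,1]$ define $\varphi_j=\varphi_j(\lambda)\in C_0$ by
$$
\varphi_\ell:=\frac{\lambda\eta\sigma}{K},\qquad \varphi_{\ell-1}:=\Lambda k\Delta(\varphi_\ell),\qquad \varphi_j:=\Lambda k\big(\Delta(\varphi_{j+1})-h\varphi_{j+1}\big)\quad(0\le j\le\ell-2).
$$
Since $\Lambda^\ell\eta=1$, downward induction using (4) gives
$$
\Lambda^j\varphi_j(1)=K^{-1}(kR_p)^{\ell-1-j}kA_p\sigma+O(K^{-2})\qquad(j<\ell),
$$
uniformly in $p$, in $\Lambda\ge1$ and in $\|\sigma\|\le C_\sigma$. We can therefore fix $K\ge16C_\sigma$, independently of $\eta$, so that
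$$
\big\|K\big(\varphi_0(1)-G_0\Delta(\varphi_0(1))\big)-\Omega_p\sigma\big\|\le\kappa/4 . \tag{10}
$$

Set $d_i:=\varphi_{i_2}(1-i_1/m)$ for $i\in\mathcal I$, for the moment including $i=0$, and form $z_i$ and $w_i$ with the coefficients $\hat G_i$. The signals $\Delta(\varphi_j(\lambda))$ are Lipschitz in $\lambda$ and vanish at $\lambda=0$. By (9), replacing $z_{i+i'}$ by $z_{(i_1,\,i_2+i_2')}$ in the sum for $w_i$ causes an error $O(1/m)$.

After this replacement the sum equals $y_{i_2}$, where $(y_j)$ is obtained by applying $\hat G(1,\zeta_2)$ to the sequence $(\Delta(\varphi_j))$. Here $\zeta_2$ acts as the shift $j\mapsto j+1$, and the sequence is zero for $j>\ell$. By (9),
$$
y_\ell=0,\qquad y_j=\Lambda k\big(\Delta(\varphi_{j+1})-hy_{j+1}\big).
$$
Hence $y_j=\varphi_j$ for $j<\ell$, and
$$
\|d_i-w_i\|\le\|\varphi_\ell(1)\|+O(1/m)\le\eta/16+O(1/m).
$$

Now reset $d_0:=0$. This changes only $w_0$, which becomes $\varphi_0(1)-G_0\Delta(\varphi_0(1))+O(1/m)$. By (10) and Lemma 5(a), the inequalities (5) hold for all nonzero $p\in\mathcal P$ when $m$ is large.

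Only the coefficients $\hat G_i$ with $i\in\mathcal I$ enter (5). They are unchanged if we delete from $\hat Y$ the powers of $\zeta_1$ above $m$. They are polynomials in $h$, $Y_0$, $1/S$ and the remaining nonconstant coefficients of $\hat Y$. Truncating and mollifying the kernels of the latter gives smooth compactly supported kernels of no larger norm, which converge strongly as operators on $C_0$. The finitely many strict inequalities (5) survive a close enough approximation, and this defines $Y$. The bound by $C_1\Lambda$ holds because $\hat Y-\Lambda k\zeta_2$ is entire and independent of $\eta$. ∎

**Proof of Lemma 7.** Let $L:=N^M$ and $J:=\lfloor N^{1/4}\rfloor$. Choose delays $\tau_{\alpha\beta\gamma}$ independently and uniformly from $\{2,\dots,L+1\}$, for $\alpha\in\{1,2\}$, $1\le\beta\le K$ and $1\le\gamma\le N$. Put
$$
P_\alpha:=\sum_{\beta=1}^K\Big(\frac1N\sum_{\gamma=1}^Nq^{\tau_{\alpha\beta\gamma}}-\frac1L\sum_{j=2}^{L+1}q^j\Big),\qquad Z_\alpha:=\Big(1-\frac{q+\dots+q^J}{J}\Big)P_\alpha .
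$$

With probability tending to one, two properties hold.

- *Flatness:* $\max_{|q|=1}|P_\alpha|=O(\sqrt{\log N/N})$. This follows from Hoeffding's inequality at $L^2$ equally spaced points and the bound $|P_\alpha'|\le2K(L+1)$.
- *Separation:* any two distinct multisets of at most $m+\ell+1$ indices $(\alpha,\beta,\gamma)$ have delay sums that differ by more than $J$. Indeed, there are $O(N^{M-2})$ pairs, and each fails with probability at most $(2J+1)/L$.

Fix such delays. Then (a) follows from flatness and $|Z_\alpha/(1-q)|\le J|P_\alpha|$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$
\|Z^i\|_1\le(1+\deg Z^i)^{1/2}\max_{|q|=1}|Z^i|=O\big(N^{M/2}(\log N/N)^{|i|/2}\big),
$$
which gives (b).

For (c), let $T_i^\beta$ consist of the negatives of the delay sums of all multisets with $i_1$ indices $(1,\beta,\cdot)$ and $i_2$ indices $(2,\beta,\cdot)$. Thus $T_0^\beta=\{0\}$, and the other sets are pairwise disjoint by separation. Put $T_i:=\bigcup_\beta T_i^\beta$. For every $i\in\mathcal I$, including $i=0$, $U_i$ is the sum over $\beta$ of the indicators of $T_i^\beta$.

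Fix $\alpha,\beta,\beta'$ and an integer $j$, and let $i^-$ be $i$ with its $\alpha$th entry reduced by one. Count the $\gamma$ for which $j-\tau_{\alpha\beta'\gamma}\in T_i^\beta$. If $\beta'=\beta$ and $j\in T_{i^-}^\beta$, all $N$ values count.

Otherwise at most one value counts. To see this, suppose that $\gamma\ne\gamma'$ both count, with corresponding multisets $\mathcal S$ and $\mathcal S'$. Separation gives $\mathcal S+\{(\alpha,\beta',\gamma')\}=\mathcal S'+\{(\alpha,\beta',\gamma)\}$. Hence $(\alpha,\beta',\gamma)\in\mathcal S$, which forces $\beta'=\beta$ and $j\in T_{i^-}^\beta$.

The uniform part of $P_\alpha$ contributes $O(N^{m+\ell}/L)$. Therefore $P_\alpha U_i=U_{i^-}+o(1)$ uniformly. The points of the support of $U_{i^-}$ are more than $J$ apart, so the averaging term in $Z_\alpha$ contributes at most $K/J+o(1)$. Thus $Z_\alpha U_i=U_{i^-}+o(1)$. Iterating with $\|Z_\alpha\|_1\le4K$ proves (c). ∎

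## Appendix D. Proof of Lemma 8

Call $v-\mathbf G_NF(v)$ the *defect* of $v$. Let $B:=C_2\bar F$. Let $X$ be a bounded set that eventually contains $\xi(t)$ whenever $|v|\le B$ from some time on. Neither $B$ nor $X$ depends on $D$ or $N$.

We take $D$ to be a multiple of all the periods in $\mathcal P$, larger than the time $T$ of Lemma 5(b), and large enough for Steps 2 and 3. Then we let $N$ be large. Neither choice depends on the given past signal.

**Step 1: Reaching a periodic signal.** Continue the given signal by $v=\mathbf G_NF(v)$, so that $|v|\le B$. Do so until $\xi$ is sure to remain in $X$ for every further continuation bounded by $B$. Divide the remaining time into slots of length $D$.

By (P1), the signal $u:=(\mathbf G_N-G_0)F(v)$ on a slot is determined by $v$ before that slot. Call the slot *calm* if $|u|\le\eta/4$ on it, and *rough* otherwise. On a rough slot, use $v=\mathbf G_NF(v)$. On each maximal run of calm slots, use the extension of Lemma 5(b), started at the beginning of the run. Then $|v|\le B$, and the defect is at most $3\eta/8$.

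If a slot and its two predecessors are calm, then $(1-q)v=0$ on that slot. Let $R(t)$ be the number of rough slots before a slot boundary $t$. Then
$$
\int_{-\infty}^t|(1-q)v|^2\le12B^2D\,R(t)+C_v,
$$
where $C_v<\infty$ accounts for the initial part of the signal.

On the other hand, $u=\Gamma_N\big(F(v)-F(qv)\big)$, and $F$ has finite incremental $L_2$ gain by (3). The Sobolev inequality on each slot, together with (P2) and causality, gives
$$
(\eta/4)^2R(t)\le C\int_{-\infty}^t(u^2+\dot u^2)\le\epsilon_N\int_{-\infty}^t|(1-q)v|^2,
$$
where $\epsilon_N\to0$ does not depend on $v$. For large $N$, these two inequalities show that $R(t)$ is bounded.

Hence all late slots are calm, and $v$ eventually equals a translate of some $p\in\mathcal P$. If $p=0$, the proof is complete. Assume from now on that $p\ne0$.

**Step 2: Producing the pulse.** Take $d_i,z_i,w_i$ from Lemma 6. Choose $u_p\in C_c$ with
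$$
\|u_p-Kw_0\|<\eta/8,\qquad\|u_p-u_*\|<\kappa .
$$
Approximate $d_i,z_i$ within $\epsilon$ by $\tilde d_i,\tilde z_i\in C_c$, taken to be zero for $i=0$ and $i\notin\mathcal I$. Put $\tilde w_i:=\sum_{i'}G_{i'}\tilde z_{i+i'}$. Each signal $G_{i'}\tilde z_i$ decays exponentially in both directions.

For a family of signals $g=(g_i)_{i\in\mathcal I}$, write
$$
[g](t):=\sum_{i\in\mathcal I}\sum_{j\in\mathbb Z}U_i(j)\,g_i(t-jD),
$$
and let $v_1:=p+[\tilde d]$. For large $D$, the added waveforms are far apart. By (3) and the $D$-periodicity of $p$, we then have
$$
F(v_1)=F(p)+[\tilde z]+O(\epsilon),
$$
uniformly in $t$ and $N$.

Apply $\mathbf G_N$ to the three terms on the right. By (P2), $\mathbf G_NF(p)=G_0F(p)$. By (P1), the error remains $O(\epsilon)$, with a constant independent of $D$ and $N$. By Lemma 7(c) and $M\ge m+\ell$,
$$
\mathbf G_N[\tilde z]=\sum_{|i'|\le M}\sum_{i\in\mathcal I}\sum_j(Z^{i'}U_i)(j)\,(G_{i'}\tilde z_i)(\cdot-jD)=[\tilde w]+o(1)
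$$
uniformly in $t$ as $N\to\infty$. Thus
$$
v_1-\mathbf G_NF(v_1)=p-G_0F(p)+[\tilde d-\tilde w]+O(\epsilon)+o(1).
$$

The sets $T_i$ and $\{0\}$ are disjoint. At each time, therefore, only the nearest waveform contributes to $[\tilde d-\tilde w]$, up to an error that vanishes as $D\to\infty$, uniformly in $N$. The waveform centered at time zero is $-K\tilde w_0$. Choose $\epsilon$ small, then $D$ large, then $N$ large. Lemma 5(a) and (5) give
$$
\|v_1-\mathbf G_NF(v_1)+u_p\|\le\eta/4. \tag{11}
$$

We may also assume that $u_p=0$ for $t<-D/2$. All the added waveforms are centered at times at most $-D$, so for large $D$ we have
$$
v_1=p,\qquad |v_1-G_0F(v_1)|\le\eta/12\qquad(t\ge-D/2). \tag{12}
$$

**Step 3: Letting the pulse act.** Define $v_2:=v_1$ for $t<-D/2$, and let $v_2$ solve the base loop $v_2=G_0F(v_2)+u_p$ for $t\ge-D/2$. The state at time $-D/2$ lies in a bounded set independent of $D$ and $N$, and $|u_p|\le1$ for $t\le0$. For large $D$, the state is thus in $X_0$ at time zero. By Lemma 3, $v_2$ and $F(v_2)$ tend to zero exponentially, uniformly in $N$.

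For $t<-D/2$, the defect of $v_2$ is at most $\eta/4$, by (11) and causality. For $t\ge-D/2$, it equals
$$
\big(u_p-(\mathbf G_N-G_0)F(v_1)\big)-\Gamma_N(1-q)\big(F(v_2)-F(v_1)\big).
$$
The first term is at most $\eta/3$, by (11) and (12).

For the second term, note that $F(v_2)-F(v_1)$ is bounded, vanishes before $-D/2$, and approaches the $D$-periodic signal $-F(p)$ exponentially, uniformly in $N$. Hence $(1-q)(F(v_2)-F(v_1))$ is bounded in $L_2$, uniformly in $N$. By (P2), the kernel of $\Gamma_N$ tends to zero in $L_2$, so the second term tends to zero uniformly. For large $N$, the defect of $v_2$ is therefore at most $3\eta/8$ on $\mathbb R$.

**Step 4: Joining the signals.** The signal $v$ of Step 1 equals a translate of $p$ after some time $t_1$, while $v_2=p$ at all sufficiently negative times. For any $t_2>t_1$, some translate $v_3$ of $v_2$ therefore agrees with $v$ on $[t_1,t_2]$. Use $v$ before $t_2$ and $v_3$ afterwards.

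Before $t_2$, the defect is the same as in Step 1, by causality. The joined signal differs from $v_3$ only before $t_1$, by an amount bounded independently of $t_2$. By (3) and (P1), its defect after $t_2$ differs from that of $v_3$ by at most $\eta/8$ when $t_2$ is large. The joined signal thus has defect at most $\eta/2$ for $t\ge0$, and it tends to zero. ∎
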